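\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Bounding the SPSA-SLQ Log-Determinant Error\\without Tracking the Lanczos Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian log-determinants measure local uncertainty in fitted models, and the SPSA-SLQ method of Zhang and Spall estimates them from noisy function values. The known proof of its local error bound tracks the computed basis against an exact Lanczos basis, perturbs a matrix logarithm, and invokes Gauss quadrature. We replace these three steps by one elementary lemma. A computed run of depth $m$ is an exact run for a nearby matrix, so it nearly reproduces the moments of the Hessian through degree $2m-1$. The pathwise and root-mean-square bounds follow under the original assumptions, with an error constant that no longer depends on the residual margin. An optional refinement shows that this constant can be taken to be $4\sqrt m$.
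\end{abstract}

\section{Introduction}
\label{sec:introduction}

Confidence volumes, D-optimal designs, and Laplace approximations all involve the log-determinant of a Hessian. In simulation-based problems, noisy function values may be the only available information about that matrix. In this paper, we give a simpler proof of the error bound of Zhang and Spall \cite[Theorem~1]{zhang2026} for an estimator designed for this setting.

Their estimator obtains Hessian-vector products (HVPs) by simultaneous perturbation stochastic approximation (SPSA) \cite{spall1992}. It passes them to stochastic Lanczos quadrature (SLQ) \cite{golubmeurant2010,ubaru2017} and averages over random probes \cite{hutchinson1989}.

The proof in \cite{zhang2026}, which is the only earlier one we know, goes through the Lanczos matrix that exact products would have produced. An induction through the projections and normalizations shows that the computed matrix is close to it. A resolvent integral transfers this estimate to the matrix logarithms. The cited theory of Gauss quadrature then relates the Lanczos matrix to the Hessian.

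This intermediate matrix is unnecessary. Gauss exactness comes from a one-line identity that does not require symmetry, and we apply that identity directly to the computed run. After that, only finite products and one scalar function have to be perturbed. A ratio of Gram determinants shows that the run does not stop early.

The individual ideas are known. Viewing inexact products as exact products with a nearby matrix is standard for Krylov methods \cite{stewart2002,simoncini2003}, including those for matrix functions \cite{guttel2020}. Polynomial exactness of the Arnoldi process appears in \cite{saad1992}. Closest in strategy is Knizhnerman \cite{knizhnerman1996}, who compares moments rather than Lanczos matrices in finite precision; see also \cite{chentrogdon2023}. Those analyses treat the three-term recurrence, whereas the reduced matrix here is dense. Determinant formulas for Lanczos coefficients are classical and are used for perturbation bounds in \cite{garzavargas2019}.

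Our contribution is to combine these ideas in Lemma~\ref{lem:probe}. The short probabilistic calculations follow \cite{zhang2026} and \cite{hutchinson1989}. We give them in full, so no result from the references is assumed.

\section{Problem Formulation}
\label{sec:problem}

Consider a criterion $\Phi:\R^d\to\R$ whose Hessian $\bm H=\nabla^2\Phi(\bm\theta_0)$ at a given point is positive definite. The target is
\begin{equation}
\log\det\bm H=\tr(\log\bm H),
\label{eq:target}
\end{equation}
and each measurement is a value of $\Phi$ plus noise.

The Euclidean and spectral norms are written $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. For a square matrix, $\sym(\bm A)=(\bm A+\bm A^\top)/2$, and $\off(\bm A)$ is $\bm A$ with its diagonal set to zero. The first coordinate vector of $\R^m$ is $\bm e_1$. A Rademacher vector is uniformly distributed on $\{-1,1\}^d$. As in \cite{zhang2026}, arithmetic is exact.

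\section{The SPSA-SLQ Estimator}
\label{sec:estimator}

We recall the method of \cite{zhang2026}, beginning with a single product (Subsection~\ref{subsec:hvp}) and then assembling the estimate (Subsection~\ref{subsec:projection}).

\subsection{Products from Function Values}
\label{subsec:hvp}

Fix steps $c,h>0$ and a replication count $N$. Given a unit vector $\bm v$, replication $k$ draws a new Rademacher vector $\bm\Delta_k$ and takes four measurements $y_k^{\pm\pm}$ at $\bm\theta_0\pm h\bm v\pm c\bm\Delta_k$. The averaged central difference of SPSA gradients is
\begin{equation}
\widehat{\bm H\bm v}_N=\frac1N\sum_{k=1}^N
\frac{y_k^{++}-y_k^{+-}-y_k^{-+}+y_k^{--}}{4ch}\,\bm\Delta_k.
\label{eq:hvp}
\end{equation}
Let $\zeta_k$ be the $k$th numerator minus its noise-free value.

\subsection{Projection and Averaging}
\label{subsec:projection}

Fix a depth $1\le m\le d$ and a tolerance $\tau>0$. The probes $\bm z^{(1)},\ldots,\bm z^{(n_v)}$ are independent Rademacher vectors, drawn independently of the perturbations and of the random inputs to the measurements. For one probe $\bm z$, start from $\bm q_1=\bm z/\sqrt d$. Step $j$ applies \eqref{eq:hvp} to $\bm q_j$, incurring an error $\bm\omega_j$, and forms
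\begin{equation}
\begin{aligned}
\widehat{\bm u}_j&=\bm H\bm q_j+\bm\omega_j,\\
\bm r_j&=(\bm I_d-\bm Q_j\bm Q_j^\top)\widehat{\bm u}_j,
\qquad \beta_j=\|\bm r_j\|_2,
\end{aligned}
\label{eq:orthog}
\end{equation}
where $\bm Q_j=[\bm q_1,\ldots,\bm q_j]$. For $j<m$, the run is abandoned if $\beta_j\le\tau$; otherwise $\bm q_{j+1}=\bm r_j/\beta_j$. The columns of $\bm Q_j$ are therefore orthonormal. With $\bm W_j=[\bm\omega_1,\ldots,\bm\omega_j]$, the reduced matrix is
\begin{align}
\bm S_m&=\sym(\bm Q_m^\top[\widehat{\bm u}_1,\ldots,\widehat{\bm u}_m])\nonumber\\
&=\bm Q_m^\top\bm H\bm Q_m+\sym(\bm Q_m^\top\bm W_m).
\label{eq:reduced}
\end{align}
A probe \emph{completes} if it reaches step $m$ and $\bm S_m\succ\bm0$. If all probes complete, the method returns
\begin{equation}
\widehat{\mathcal L}=\frac d{n_v}\sum_{\ell=1}^{n_v}\bm e_1^\top\log(\bm S_m^{(\ell)})\bm e_1.
\label{eq:estimator}
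\end{equation}

\section{Finite-Depth Error Analysis by Moments}
\label{sec:error}

Lemma~\ref{lem:hvp} treats one product, Lemma~\ref{lem:probe} treats one probe, and Theorem~\ref{thm:main} averages over the probes.

\subsection{Mean-Square Error of One Product}

Write $\mathscr F$ for the $\sigma$-field generated by all probes and by everything computed before a given HVP call. It determines whether the call is made and in which direction $\bm v$. The hypotheses are those of \cite[Assumption~1]{zhang2026}.

\begin{assumption}
\label{ass:oracle}
The eigenvalues of $\bm H$ lie in $[\mu,L]$, where $\mu>0$. The criterion is $C^4$ on a ball about $\bm\theta_0$ of radius $r_0>h+c\sqrt d$, and there $|\nabla^4\Phi[\bm v_1,\ldots,\bm v_4]|\le M_4$ for all unit vectors $\bm v_i$. At every call, given $\mathscr F$, the replications are independent and identically distributed, each $\bm\Delta_k$ is Rademacher, and
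\begin{gather*}
\E[\zeta_k\mid\mathscr F,\bm\Delta_k]=0,\\
\E\bigl[\|\zeta_k\bm\Delta_k/(4ch)\|_2^2\mid\mathscr F\bigr]\le\nu_\epsilon(c,h)<\infty.
\end{gather*}
\end{assumption}

\begin{lemma}[Error of one product]
\label{lem:hvp}
Put $b_d=M_4d(h^2+dc^2)/6$ and
\begin{equation}
\delta^2=b_d^2+\frac{(\sqrt{d-1}L+b_d)^2+\nu_\epsilon(c,h)}{N}.
\label{eq:delta}
\end{equation}
Assumption~\ref{ass:oracle} implies $\E[\|\widehat{\bm H\bm v}_N-\bm H\bm v\|_2^2\mid\mathscr F]\le\delta^2$.
\end{lemma}

\begin{proof}
Condition on $\mathscr F$ and drop $k$. Let $\overline{\bm H}$ be the average of $\nabla^2\Phi(\bm\theta_0+\bm x)$, where $\bm x=s\bm v+t\bm\Delta$, over $|s|\le h$ and $|t|\le c$. By the fundamental theorem of calculus, the noise-free summand in \eqref{eq:hvp} is $\bm\Delta\bm\Delta^\top\overline{\bm H}\bm v$. The averages of $\bm x$ and $\|\bm x\|_2^2$ are $\bm0$ and $(h^2+dc^2)/3$, so Taylor's theorem gives $\|\overline{\bm H}-\bm H\|_2\le b_d/d$. The error of one summand is
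\[
(\bm\Delta\bm\Delta^\top-\bm I_d)\bm H\bm v
+\bm\Delta\bm\Delta^\top(\overline{\bm H}-\bm H)\bm v
+\frac{\zeta\bm\Delta}{4ch}.
\]
The outer terms have mean zero and the middle term has norm at most $b_d$, so the bias has norm at most $b_d$. Since $\E[(\bm\Delta\bm\Delta^\top-\bm I_d)^2]=(d-1)\bm I_d$, the sum of the first two terms has $L^2$ norm at most $\sqrt{d-1}L+b_d$. That sum is a function of $\bm\Delta$ and is thus orthogonal in $L^2$ to the third term. The numerator in \eqref{eq:delta} therefore bounds the variance of one summand, and averaging divides this variance by $N$.
\end{proof}

\subsection{Deterministic Error of One Probe}

Fix $\beta_*>2\tau$. A probe \emph{has margin} $\beta_*$ if \eqref{eq:orthog}, run with every $\bm\omega_j=\bm0$, gives residual norms at least $\beta_*$ at steps $1,\ldots,m-1$. The quadrature term of \cite{zhang2026} is
\begin{equation}
E_{\rm G}(m)=2\min_{\deg p\le2m-1}\ \max_{x\in[\mu,L]}|\log x-p(x)|.
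\label{eq:gauss}
\end{equation}
We fix a minimizing polynomial $p$, which depends only on $m,L,\mu$.

\begin{lemma}[Error of one probe]
\label{lem:probe}
There are positive constants $C_m=C(m,L,\mu)$ and $\eta_m=\eta(m,L,\mu,\beta_*)$ with the following property. Suppose $\mu\bm I_d\preceq\bm H\preceq L\bm I_d$, a probe has margin $\beta_*$, and its HVP errors have norm at most $\eta_m$. Then the probe completes, and
\begin{multline}
|\bm e_1^\top\log(\bm S_m)\bm e_1-\bm q_1^\top\log(\bm H)\bm q_1|\\
\le E_{\rm G}(m)+\frac{2C_m}{\mu}\max_{j\le m}\|\bm\omega_j\|_2.
\label{eq:probe}
\end{multline}
\end{lemma}

\begin{proof}
Let $j\le m$ be the last step performed. Write $\bm Q=\bm Q_j$ and $\bm W=\bm W_j$, and set
\[
\bm B=\bm H+\bm W\bm Q^\top,\qquad
w=\|\bm W\|_F\le\sqrt m\max_i\|\bm\omega_i\|_2.
\]
Take $\eta_m\le\mu/(2\sqrt m)$, so that $\|\bm B-\bm H\|_2\le w\le\mu/2$. Constants in $\mathcal O(\cdot)$ depend only on $m,L,\mu$. Changing one factor at a time shows that a product of $\mathcal O(1)$ factors of norm $\mathcal O(1)$ moves by $\mathcal O(w)$ when each factor does.

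We have $\bm B\bm q_i=\widehat{\bm u}_i\in\bm r_i+\range\bm Q_i$ for $i\le j$, and $\bm r_i=\beta_i\bm q_{i+1}$ for $i<j$. Hence, for $1\le k\le j$,
\begin{equation}
\bm B^k\bm q_1\in\beta_1\cdots\beta_{k-1}\bm r_k+\range\bm Q_k.
\label{eq:krylov}
\end{equation}
Thus $\bm q_1,\bm B\bm q_1,\ldots,\bm B^{k-1}\bm q_1$ span $\range\bm Q_k$, and $\bm B^k\bm q_1$ lies at distance $\beta_1\cdots\beta_k$ from this space.

\emph{The run reaches step $m$.} Let $G_k(\bm B)$ be the Gram determinant of $\bm q_1,\ldots,\bm B^{k-1}\bm q_1$, with $G_0=1$. It is a squared volume, so
\begin{equation}
G_{k+1}=(\beta_1\cdots\beta_k)^2G_k,\qquad
\beta_k^2=\frac{G_{k+1}G_{k-1}}{G_k^2}.
\label{eq:gram}
\end{equation}
The same formulas hold for exact products, where $\bm B=\bm H$, and the margin gives $G_k(\bm H)\ge\beta_*^{k(k-1)}$ for $k\le m$. Expanding the determinant into products gives $G_k(\bm B)=G_k(\bm H)+\mathcal O(w)$. We can therefore choose $\eta_m$ so that $G_k(\bm B)/G_k(\bm H)\in[2^{-1/2},2^{1/2}]$ for all $k\le m$. If $j<m$, then \eqref{eq:gram} yields $\beta_j\ge\beta_*/2>\tau$, and the run would have continued. Hence $j=m$.

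\emph{Moments.} Let $\bm K=\bm Q^\top\bm B\bm Q$. The vectors $\bm B^a\bm q_1$ with $a<m$ lie in $\range\bm Q$, so $\bm B^a\bm q_1=(\bm Q\bm Q^\top\bm B)^a\bm q_1=\bm Q\bm K^a\bm e_1$. Consequently, for $0\le a,b<m$,
\begin{equation}
(\bm B^a\bm q_1)^\top\bm B(\bm B^b\bm q_1)=(\bm K^a\bm e_1)^\top\bm K(\bm K^b\bm e_1).
\label{eq:identity}
\end{equation}
Both $\bm K$ and $\bm S_m$ are within $w$ of $\bm Q^\top\bm H\bm Q$. In \eqref{eq:identity}, replace $\bm B$ by $\bm H$ and $\bm K$ by $\bm S_m$. The new matrices are symmetric, so with $k=a+b+1$,
\begin{equation}
\bm q_1^\top\bm H^k\bm q_1=\bm e_1^\top\bm S_m^k\bm e_1+\mathcal O(w).
\label{eq:moments}
\end{equation}
This covers $1\le k\le2m-1$, and the case $k=0$ is trivial.

\emph{The logarithm.} Write $\log=p+g$, where $|g|\le E_{\rm G}(m)/2$ on $[\mu,L]$. By \eqref{eq:reduced}, the eigenvalues of $\bm S_m$ lie in $[\mu-w,L+w]\subseteq[\mu/2,2L]$, so the probe completes. At these eigenvalues $|g|\le E_{\rm G}(m)/2+\mathcal O(w)$, because $g'=\mathcal O(1)$ on $[\mu/2,2L]$. Applying \eqref{eq:moments} to the terms of $p$, we bound the left side of \eqref{eq:probe} by
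\[
\|g(\bm S_m)\|_2+\|g(\bm H)\|_2+\mathcal O(w)\le E_{\rm G}(m)+\mathcal O(w).
\]
Since $w\le\sqrt m\max_i\|\bm\omega_i\|_2$, this is \eqref{eq:probe}.
\end{proof}

The margin was used only to exclude early stopping. Inequality~\eqref{eq:probe} holds for any probe that reaches step $m$ with $\|\bm W_m\|_F\le\mu/2$, however small its residuals are.

\subsection{Total Error of the Estimator}

The probes define the ideal trace estimate
\begin{equation}
\mathcal L_{\rm tr}=\frac1{n_v}\sum_{\ell=1}^{n_v}(\bm z^{(\ell)})^\top\log(\bm H)\bm z^{(\ell)}.
\label{eq:trace}
\end{equation}
The following is \cite[Theorem~1]{zhang2026}. There, $C_m$ and $\eta_m$ are unspecified constants that may both depend on $m,L,\mu,\beta_*$. Here $C_m$ is free of $\beta_*$.

\begin{theorem}[Local error bound of Zhang and Spall]
\label{thm:main}
Let Assumption~\ref{ass:oracle} hold, let $\beta_*>2\tau$, and take $C_m,\eta_m$ from Lemma~\ref{lem:probe}. Let $\mathcal A$ be the event that every probe has margin $\beta_*$ and every HVP error has norm at most $\eta_m$. On $\mathcal A$, the method returns an estimate and
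\begin{align}
|\widehat{\mathcal L}-\log\det\bm H|
\le{}&|\mathcal L_{\rm tr}-\log\det\bm H|+dE_{\rm G}(m)\nonumber\\
&+\frac{2dC_m}{\mu n_v}\sum_{\ell=1}^{n_v}\max_{j\le m}\|\bm\omega_j^{(\ell)}\|_2.
\label{eq:pathwise}
\end{align}
If $X_m$ equals $\widehat{\mathcal L}-\log\det\bm H$ on $\mathcal A$ and zero elsewhere, then
\begin{align}
(\E X_m^2)^{1/2}\le{}&dE_{\rm G}(m)+\sqrt{2/n_v}\,\|\off(\log\bm H)\|_F\nonumber\\
&+\frac{2dC_m\sqrt m}{\mu}\,\delta.
\label{eq:rmse}
\end{align}
\end{theorem}

\begin{proof}
Since $\bm z=\sqrt d\,\bm q_1$, multiplying \eqref{eq:probe} by $d$ and averaging bounds $|\widehat{\mathcal L}-\mathcal L_{\rm tr}|$. This proves \eqref{eq:pathwise}.

Put $\bm\omega_j^{(\ell)}=\bm0$ for calls that are never made. The right side of \eqref{eq:pathwise} is then defined on every run and dominates $|X_m|$. By Lemma~\ref{lem:hvp},
\[
\E\max_{j\le m}\|\bm\omega_j^{(\ell)}\|_2^2\le\sum_{j=1}^m\E\|\bm\omega_j^{(\ell)}\|_2^2\le m\delta^2.
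\]
By \eqref{eq:target},
\[
\mathcal L_{\rm tr}-\log\det\bm H=\frac2{n_v}\sum_{\ell=1}^{n_v}\sum_{i<k}(\log\bm H)_{ik}\,z_i^{(\ell)}z_k^{(\ell)}.
\]
The sign products are orthonormal in $L^2$, so this difference has second moment $(2/n_v)\|\off(\log\bm H)\|_F^2$. The triangle inequality in $L^2$ now gives \eqref{eq:rmse}.
\end{proof}

As in \cite{zhang2026}, the result is local. It does not estimate the probability of $\mathcal A$ or the error outside $\mathcal A$.

\subsection{Dependence on the Projection Depth}

The proof of Theorem~\ref{thm:main} is complete, and this subsection is an optional addition. The constant obtained above involves the coefficients of $p$ and may grow quickly with $m$. That growth disappears if the nearby matrix is chosen to be symmetric, as in the backward error analyses \cite{stewart2002,schroder2014,chen2026}.

\begin{remark}[An explicit constant]
\label{rem:explicit}
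If $\eta_m$ is also at most $\mu/(5\sqrt m)$, then Lemma~\ref{lem:probe} and Theorem~\ref{thm:main} hold with $C_m=4\sqrt m$.
\end{remark}

\begin{proof}
Keep the notation of Lemma~\ref{lem:probe}, now with $w\le\mu/5$, and work in an orthonormal basis that begins with $\bm q_1,\ldots,\bm q_m$. Let $\bm A$ be the symmetric matrix that agrees with $\bm B$ on and below the diagonal, and let $\bm T=\bm Q^\top\bm A\bm Q$. The symmetric matrix $\bm A-\bm H$ has the same lower triangle as $\bm W\bm Q^\top$. Likewise, $\bm T-\bm S_m$ has the same lower triangle as $\bm K-\bm S_m$, which is the skew-symmetric part of $\bm Q^\top\bm W$. With $s=\sqrt2\,w$, it follows that
\[
\|\bm A-\bm H\|_F\le s,\qquad\|\bm T-\bm S_m\|_F\le w.
\]
The spectra of $\bm A,\bm H,\bm T,\bm S_m$ thus lie in $J=[\mu-s,L+s]$, where the logarithm has Lipschitz constant $\Lambda=1/(\mu-s)$.

For $i<m$, column $i$ of $\bm A$ vanishes below row $i+1$. Hence $\bm A^a\bm q_1\in\range\bm Q$ for $a<m$, and \eqref{eq:identity} holds with $\bm A,\bm T$ in place of $\bm B,\bm K$. By symmetry, $\bm q_1^\top f(\bm A)\bm q_1=\bm e_1^\top f(\bm T)\bm e_1$ for every polynomial $f$ of degree at most $2m-1$. Take $f=p\circ\psi$, where $\psi$ is affine with $\psi(\mu-s)=\mu$ and $\psi(L+s)=L$. On $J$ we have $|\psi(x)-x|\le s$, so $|\log-f|\le E_{\rm G}(m)/2+\Lambda s$. Therefore
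\[
|\bm e_1^\top\log(\bm T)\bm e_1-\bm q_1^\top\log(\bm A)\bm q_1|\le E_{\rm G}(m)+2\Lambda s.
\]

Finally, $\|\log\bm X-\log\bm Y\|_F\le\Lambda\|\bm X-\bm Y\|_F$ for symmetric matrices with spectra in $J$ \cite{kittaneh1985}. Indeed, if $\bm X\bm u=x\bm u$ and $\bm Y\bm v=y\bm v$, then
\begin{align*}
|\bm u^\top(\log\bm X-\log\bm Y)\bm v|&=|\log x-\log y|\,|\bm u^\top\bm v|\\
&\le\Lambda|\bm u^\top(\bm X-\bm Y)\bm v|,
\end{align*}
and we sum the squares over two orthonormal eigenbases. Applied to $(\bm A,\bm H)$ and $(\bm T,\bm S_m)$, this bounds the left side of \eqref{eq:probe} by $E_{\rm G}(m)+\Lambda(3s+w)$. The claim follows from
\[
\Lambda(3s+w)\le\frac{3\sqrt2+1}{1-\sqrt2/5}\,\frac w\mu
\le\frac{8\sqrt m}{\mu}\max_{j\le m}\|\bm\omega_j\|_2.\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The local SPSA-SLQ error bound follows from the moment identity \eqref{eq:identity} for the computed run. The proof needs no comparison of bases, no perturbation bound for the matrix logarithm, and no separate quadrature theorem. It also shows that the residual margin matters only for completion. For a completed run with small product errors, the coefficient of those errors is controlled by $d$, $m$, and $\mu$ alone.

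\end{document}
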